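# Optimally Stable Conformal Prediction under a Coverage Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data can make the size of a conformal prediction set less variable if marginal coverage may deviate from its nominal level by $\varepsilon$. Existing methods secure this tolerance by confining the threshold between two empirical quantiles. We ask how stable any threshold rule can be at a correct source model, when the tolerance must hold for every exchangeable law of the $n$ labeled points, the $m$ unlabeled points and the test point. We determine the exact limit of the optimal variance when $\sqrt n\,\varepsilon$ has a positive limit, and construct rules that approach it. Confining the threshold is suboptimal whenever the labeled fraction $\rho$ is below one: unlabeled data strictly improve the optimal stability, even when their values are never used. For a standardized tolerance $b$, the label part of the optimal variance is $\exp\{-\kappa b^2+O(b)\}$, where $\kappa=\arccos\rho/(2\sqrt{1-\rho^2})$. This exponent rises from $1/2$ without unlabeled data to $\pi/4$ with abundant unlabeled data.

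## 1. Introduction

Conformal prediction turns a score $S(x,y)$ and $n$ calibration points into a set $\widehat C(x)=\{y:S(x,y)\le\widehat q\}$ with marginal coverage close to $1-\alpha$ (Vovk et al., 2005). A user has only one calibration sample, so it also matters how much the set depends on that sample. Min, Peng and Zou (2026) measure this by ***set stability***,
$$\operatorname{Var}\{L(\widehat C)\},\qquad L(\widehat C)=\mathbb E\{|\widehat C(X_{n+1})|\mid\text{data}\}.$$

Their method, StCP, reduces this variance using a conditional model learned from source data and $m$ unlabeled target covariates. For a fixed regularization level $\lambda$, their Theorem 4.6 bounds the variance by $O(m^{-1}+n^{-1}(1+\lambda)^{-2})$. Since the source may be wrong, their data-driven version, StCP-sel, accepts only thresholds between the empirical quantiles of levels $1-\alpha\pm\varepsilon$. We call any rule with this property a ***band rule***. Its coverage is within $\varepsilon+O(1/n)$ of $1-\alpha$ under exchangeability (their Theorem 4.7).

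These two results leave a question open: *how much stability can a given coverage tolerance buy, and does a band rule obtain all of it?* A band rule restricts every realized threshold, whereas the guarantee restricts only an average. The gap between the two turns out to be governed by the number of unlabeled points. Our contributions are as follows.

(i) We find the exact asymptotic trade-off between coverage tolerance and set stability over all threshold rules. The matching upper bound comes from a new method, Rank-Corrected Conformal Prediction (RCCP).

(ii) We show that the optimum strictly improves as the labeled fraction $\rho$ decreases. The value of a small tolerance is multiplied by $\rho^{-1/2}$, and the exponent for a large tolerance is $\arccos\rho/(2\sqrt{1-\rho^2})$.

(iii) We show that band rules are suboptimal for every $\rho<1$. Without unlabeled data, a band rule exactly minimizes the variance of calibration-conditional coverage in finite samples.

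### 1.1 Related Works

**Semi-supervised calibration:** Wang et al. (2026) derive the limiting variance of set size under moment calibration and optimize it over moment functions. Their optimum equals our lower bound at zero tolerance, and RCCP improves on it at every positive tolerance. The covariate adjustment in RCCP is the usual prediction-powered correction (Angelopoulos et al., 2023).

**Guarded transfer and stability:** Bashari et al. (2026) guard against poor synthetic data by sandwiching the output between two base procedures, as a band rule does. Papamichalis et al. (2026) prove lower bounds for a different criterion, exact agreement of two independent calibrations.

**Exchangeability:** Longer exchangeable sequences are closer to i.i.d. mixtures (Diaconis and Freedman, 1980). Vovk (2025) reviews how the i.i.d. and exchangeability assumptions compare for prediction. Optimizing conditionally on the unordered sample, as in Proposition 4.7, follows Hoff (2023).

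**Bias–variance trade-offs:** Godambe and Joshi (1965) minimize a superpopulation variance under zero design bias; our limit problem allows bounded design bias. Related Gaussian problems are studied by Bickel (1983), Low (1995), Brown and Low (1996), and Derumigny and Schmidt-Hieber (2023). At $\rho=0$, the two-point $\chi^2$ bound and soft thresholding only place our exponent between $1/2$ and $1$. Our sharp analysis uses the transform of Bargmann (1961). Maximum-principle arguments were used for other statistical problems by Polyanskiy et al. (2017).

## 2. Formulation and Motivation

Fix $p=1-\alpha\in(0,1)$ and put $N=n+m+1$. Among the pairs $(X_i,Y_i)_{i\le N}$, the first $n$ are labeled, pair $n+1$ is the test point, and only the covariates of the others are observed. The score takes values in $[0,1]$. Write $S_i=S(X_i,Y_i)$, and let $S_{(j)}$ be the order statistics of the labeled scores. As in Min et al. (2026), the score and the source data are held fixed.

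A *threshold rule* is any function $\widehat q\in[0,1]$ of the labeled data, the unlabeled covariates and an independent random seed. It is **$\varepsilon$-valid** if
$$|\mathbb P(S_{n+1}\le\widehat q)-p|\le\varepsilon \tag{1}$$
for every exchangeable law of the $N$ pairs with almost surely distinct scores. A band rule satisfies
$$S_{(\lceil n(p-\varepsilon)\rceil)}\le\widehat q\le S_{(\lceil n(p+\varepsilon)\rceil)}.$$
Since $S_{(j)}$ has coverage $j/(n+1)$, a band rule is $(\varepsilon+\frac1{n+1})$-valid.

Validity is required whether or not the source is right. Stability is evaluated for i.i.d. data from a law $P$ whose conditional score distribution $F(s\mid x)$ is the one supplied by the source. Let $F$ also denote the marginal score distribution under $P$, let $q_0=F^{-1}(p)$, and define
$$c(x)=F(q_0\mid x),\qquad \sigma^2=\mathbb E[c(X)\{1-c(X)\}],\qquad \tau^2=\operatorname{Var}c(X).$$
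Then $\sigma^2+\tau^2=p(1-p)$. We call the score *localized* if $\tau=0$, as happens for GLCP and CQR scores built from a correct model.

The following heuristic explains the answer. For a localized score, split conformal prediction has calibration-conditional coverage about $p+\sigma W/\sqrt n$. Here $W\sim N(0,1)$ is the standardized shortfall of labeled scores below $q_0$. Since $W$ is observed, a rule can replace this fluctuation by $W-g(W)$.

Now condition on the unordered collection of all $N$ pairs. The labeled points are a sample without replacement, so $W$ is approximately $N(\theta,1-\rho)$, with $\rho=n/N$ and an arbitrary $\theta$. Condition (1) therefore restricts only the mean of $g(W)$ under these laws.

Accordingly, let $\mathcal H=L^2(N(0,1))$, with norm $\|\cdot\|$. For $\rho\in[0,1]$ and $b\ge0$, define
$$T_\rho g(\theta)=\mathbb E\,g(\theta+\sqrt{1-\rho}\,W),\qquad \mathcal G_\rho(b)=\{g\in\mathcal H:\|T_\rho g\|_\infty\le b\},$$
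$$V_\rho(b)=\inf_{g\in\mathcal G_\rho(b)}\operatorname{Var}\{W-g(W)\}. \tag{2}$$
We have $V_\rho(0)=1$. At $\rho=1$ the constraint is $|g|\le b$, and clipping gives $V_1(b)=\mathbb E(|W|-b)_+^2$. For $\rho<1$ the correction may exceed $b$, provided that it oscillates.

## 3. Methodology

RCCP applies the correction to the rank of the threshold. This keeps its effect on coverage independent of the unknown score density. For $g\in C_c^1(\mathbb R)$, put
$$H(w,s)=\min(s,\sigma)\,g(w/s)\quad(s>0),\qquad H(w,0)=0.$$

**Algorithm 1 (RCCP).** *Input:* the data, the function $c$, the constants $q_0$ and $\sigma$, and the correction $g$.

1. Compute the residuals $e_i=c(X_i)-\mathbb 1(S_i\le q_0)$ for $i\le n$, their mean $\bar e$ and their empirical standard deviation $\widehat s$.
2. Compute $D=\bar c_n-\bar c_{n+m}$, where $\bar c_n$ averages $c$ over the labeled covariates and $\bar c_{n+m}$ over the labeled and unlabeled covariates.
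3. Set $\widehat u=p+D-n^{-1/2}H(\sqrt n\,\bar e,\widehat s)$.
4. Let $J$ be $\lceil(n+1)\widehat u\rceil$, truncated to $\{1,\dots,n\}$.

*Return* $\widehat q_g=S_{(J)}$.

Besides the source model, the algorithm uses only two numbers that depend on $P$, namely $q_0$ and $\sigma$. Its validity does not require them to be correct. For a localized score, the source model determines both. In that case $D=0$, so **the algorithm never reads the unlabeled covariates**. Their number only determines which $g$ are permitted.

### 3.1 Choice of the Correction $g$

Problem (2) is a projection onto a convex set. A simple feasible family is $g(w)=b\,e^{(1-\rho)\nu^2/2}\sin\nu w$, for which $T_\rho g(\theta)=b\sin\nu\theta$. It gives
$$V_\rho(b)\le 1-2b\nu e^{-\rho\nu^2/2}+b^2e^{-\rho\nu^2}\sinh(\nu^2). \tag{3}$$
Appendix B.4 constructs an explicit correction with the optimal exponent. By Lemma A.2, both can be replaced by compactly supported corrections at arbitrarily small cost.

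## 4. Theoretical Analysis

Throughout, $n\to\infty$ and $n/N\to\rho\in[0,1]$. We begin with coverage, which needs no assumption on the source.

**Theorem 4.1.** *Fix $g\in C_c^1$, $\sigma>0$, $q_0\in[0,1]$ and a measurable $c$ with values in $[0,1]$. Then*
$$\limsup_{n}\ \sqrt n\,\sup|\mathbb P(S_{n+1}\le\widehat q_g)-p|\le\sigma\|T_\rho g\|_\infty,$$
*where the supremum is over all exchangeable laws with almost surely distinct scores.*

For stability we use regularity conditions like those of Min et al. (2026). Let $\ell(s\mid x)=|\{y:S(x,y)\le s\}|$.

**Assumption 4.2.** There is a constant $C_0$ such that, for every $x$, the functions $F(\cdot\mid x)$ and $\ell(\cdot\mid x)$ are continuously differentiable on $[0,1]$ with derivatives in $[C_0^{-1},C_0]$. Moreover, $F(0\mid x)=0$ and $\ell(0\mid x)\le C_0$.

Let $\gamma=\mathbb E\ell'(q_0\mid X)/\mathbb EF'(q_0\mid X)$, the increase in set size per unit of coverage.

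The source does not supply the target covariate law, so we require stability under small covariate shifts. Let $P_{n,t}$ have density $1+tn^{-1/2}\{p-c(x)\}$ with respect to $P$. The source model is correct under every $P_{n,t}$. Define
$$\mathcal R_{n,K}(\widehat q)=\sup_{|t|\le K}n\operatorname{Var}_{P_{n,t}}\{L(\widehat C)\}.$$

**Lemma 4.3.** *Suppose Assumption 4.2 holds and $t_n$ is bounded. Under $P_{n,t_n}$, let $F_n$ be the score distribution and $\Delta_n=\sqrt n\{F_n(\widehat q)-p\}$. Then $n\operatorname{Var}L(\widehat C)\ge C_0^{-4}\operatorname{Var}\Delta_n$. Moreover,*
$$\sqrt n\{L(\widehat C)-l_n\}=\gamma_n\Delta_n$$
*for constants $l_n$ and uniformly bounded random $\gamma_n$, with $\gamma_n\to\gamma$ in probability whenever $\Delta_n$ is tight.*

The main result identifies the optimal stability.

**Theorem 4.4.** *Suppose Assumption 4.2 holds and $\sqrt n\,\varepsilon_n\to\beta\in[0,\infty)$. Put $b=\beta/\sigma$ and*
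$$\mathcal R^*=\gamma^2\{\rho\tau^2+\sigma^2V_\rho(b)\}.$$

*(a) Every sequence of $\varepsilon_n$-valid threshold rules satisfies $\lim_{K\to\infty}\liminf_n\mathcal R_{n,K}\ge\mathcal R^*$. If $\rho\tau^2=0$, the bound already holds for $K=0$.*

*(b) Let $\beta>0$ and $\eta>0$. There is $g\in C_c^1$ such that RCCP is $\varepsilon_n$-valid for all large $n$ and $\lim_n\mathcal R_{n,K}\le\mathcal R^*+\eta$ for every $K$.*

*(c) For band rules with tolerance $\varepsilon_n$, the bound in (a) holds with $V_1(b)$ in place of $V_\rho(b)$.*

The two terms of $\mathcal R^*$ are sharp counterparts of the two terms in the StCP bound. The covariate term is unaffected by the tolerance and vanishes under localization. The next theorem describes the label term.

**Theorem 4.5.**

*(a) For every $b>0$, the function $\rho\mapsto V_\rho(b)$ is strictly increasing on $[0,1]$.*

*(b) We have*
$$\lim_{b\downarrow0}\frac{1-V_\rho(b)}{b}=\sqrt{\frac{8}{\pi\rho}},$$
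*with value $+\infty$ at $\rho=0$.*

*(c) For fixed $\rho$, as $b\to\infty$,*
$$\log V_\rho(b)=-\kappa(\rho)\,b^2+O(b),\qquad \kappa(\rho)=\frac{\arccos\rho}{2\sqrt{1-\rho^2}},\qquad\kappa(1)=\frac12.$$

For $\rho<1$ and $\beta>0$, every band rule, including StCP-sel, is therefore strictly suboptimal. For a localized score, its variance exceeds the optimum by a factor of at least $\exp\{(\kappa(\rho)-\frac12)b^2-O(b)\}$. In the regime $m\gg n$ of Min et al. (2026), the optimal exponent is $\pi/4$.

**Remark.** For a localized score, the gain comes entirely from the assumption that the calibration points belong to a longer exchangeable sequence. If (1) is required only for i.i.d. laws, the optimum for such a score is $\gamma^2\sigma^2V_0(b)$ for every $m$. The lower bound is Step 3 of Appendix B.3, which uses only i.i.d. laws. The upper bound holds because RCCP ignores the unlabeled covariates and an i.i.d. sample can be extended indefinitely.

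The larger exponent has a cost when the source is wrong by about the tolerance. Coverage remains protected there, but stability does not.

**Proposition 4.6.** *Let $\rho<1$, let $g\in\mathcal G_\rho(b)$ be odd, and put $\delta(w)=w-g(w)$. If $M=\mathbb E\,\delta(b+1+\sqrt{1-\rho}\,W)^2$ is finite, then*
$$\operatorname{Var}\delta(W)\ge\frac{\sqrt{1-\rho}}{32M}\exp\Big\{-\tfrac12\big(b+1+\sqrt{2\log(16M)}\big)^2\Big\}.$$

Any exponent above $1/2$ thus forces $M$ to be exponentially large in $b^2$. Finally, when there are no unlabeled data, clipping is exactly optimal for the variance of calibration-conditional coverage.

**Proposition 4.7.** *Let $m=0$, let $F$ be continuous and strictly increasing, and suppose $k_\pm=(n+1)(p\pm\varepsilon)$ are integers in $[1,n]$. For every $\varepsilon$-valid rule $\widehat q$, there is a constant $q$ such that the $\varepsilon$-valid rule $\widetilde q=\operatorname{median}(S_{(k_-)},q,S_{(k_+)})$ satisfies $\operatorname{Var}_PF(\widetilde q)\le\operatorname{Var}_PF(\widehat q)$.*

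## 5. Numerical Illustration

The table evaluates the limit formulas for a localized score at the simulation parameters of Min et al. (2026): $\alpha=0.1$, $\varepsilon=0.02$ and $m=500$. Variances are relative to split conformal prediction. These are values of the limit formulas, not finite-sample simulations.

| $n$ | $\rho$ | $b$ | Lower bound for band rules, $V_1(b)$ | Sine correction (3) | $\nu$ |
|---|---|---|---|---|---|
| 30 | 0.056 | 0.365 | 0.538 | 0.403 | 1.20 |
| 100 | 0.166 | 0.667 | 0.303 | 0.215 | 1.00 |
| 500 | 0.500 | 1.491 | 0.047 | 0.039 | 0.68 |

The improvement is already visible at small $b$, with a single frequency.

## 6. Conclusion

We determined the optimal set stability of threshold rules under a distribution-free coverage tolerance of order $n^{-1/2}$. Unlabeled data contribute in two ways: they estimate the covariate law, and they enlarge the class of valid corrections. Only the second effect survives localization, and band rules do not use it. The results concern a correct source model and take $n\to\infty$ before $b\to\infty$. We have not determined the finite-sample optimum for $m>0$.

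## Appendix A. Preliminary Lemmas

Besides standard asymptotic tools (van der Vaart, 1998), we use two published results.

**Höglund's bound.** Let $\bar e$ be the mean of $n<N$ draws without replacement from a population with mean $\mu$, variance $s^2>0$ and third absolute central moment $m_3$. The Kolmogorov distance between $\sqrt n(\bar e-\mu)/s$ and $N(0,1-n/N)$ is at most $Cm_3s^{-3}\{n(1-n/N)\}^{-1/2}$, for a universal constant $C$.

**Pólya's theorem** (Boas, 1954, Chapter 5). Let $a\ne0$ be entire of exponential type. There is a compact convex set $I(a)$ such that, for every $\vartheta$,
$$\limsup_{x\to\infty}x^{-1}\log|a(xe^{i\vartheta})|=\max_{s\in I(a)}\operatorname{Re}(se^{i\vartheta}).$$
The Borel transform $\widetilde a$ is holomorphic outside $I(a)$. It equals $\int e^{-sv}a(v)\,dv$ along the ray $\arg v=\vartheta$ whenever $\operatorname{Re}(se^{i\vartheta})$ exceeds this maximum. For any contour surrounding $I(a)$, we have $a(v)=(2\pi i)^{-1}\oint e^{sv}\widetilde a(s)\,ds$.

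The Fock space consists of the entire functions $f=\sum_j a_jz^j$ with
$$\|f\|_{\mathcal F}^2=\frac1\pi\int_{\mathbb C}|f(z)|^2e^{-|z|^2}=\sum_j j!\,|a_j|^2<\infty.$$
By Cauchy–Schwarz, $|f(z)|\le\|f\|_{\mathcal F}\,e^{|z|^2/2}$. For $\rho<1$, write $\rho=\cos\omega$ with $\omega\in(0,\pi/2]$. The function $T_\rho g$ extends to an entire function, and we set
$$\mathcal Bg(z)=(\sin\omega)^{1/2}e^{\rho z^2/2}\,T_\rho g(z\sin\omega).$$

**Lemma A.1.** *The map $\mathcal B$ is an isometry from the complexified $\mathcal H$ into the Fock space. For $|s|<1$, the function $f_s(z)=ze^{sz^2/2}$ has norm $(1-|s|^2)^{-3/4}$. It is the image of a multiple of $we^{tw^2/2}$, where $t=(s-\rho)/\{(1-\rho)(1+s)\}$.*

*Proof.* Put $r=1-\rho$ and $h=T_\rho g$. Plancherel's theorem in $y$ gives
$$\int|h(x+iy)|^2e^{-y^2/r}\,dy=\int|g(w)|^2e^{-(w-x)^2/r}\,dw.$$
Integrating against $e^{-x^2/(1+\rho)}dx$ yields $\pi\sin\omega\,\|g\|^2$. For $x+iy=z\sin\omega$, we have $x^2/(1+\rho)+y^2/r=|z|^2-\rho\operatorname{Re}z^2$. This substitution proves the isometry.

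The norm of $f_s$ follows from its power series. The last claim follows from
$$T_\rho(we^{tw^2/2})(\theta)=(1-rt)^{-3/2}\theta\exp\Big\{\frac{t\theta^2}{2(1-rt)}\Big\},$$
since $|s|<1$ corresponds to $\operatorname{Re}t<1/2$. ∎

The set $\mathcal G_\rho(b)$ is closed, convex and invariant under $g\mapsto-g(-\,\cdot)$. Replacing $g$ by its odd part does not increase the variance in (2). Hence $V_\rho(b)$ is the squared distance from the identity function $\mathrm{id}$ to $\mathcal G_\rho(b)$, and the projection is odd.

**Lemma A.2.** *Let $b>0$. Every odd $g\in\mathcal G_\rho(b)$ is a limit in $\mathcal H$ of functions $g_j\in C_c^1$ with $\|T_\rho g_j\|_\infty<b$.*

*Proof.* For $\rho=1$, truncate, mollify and rescale. Now let $\rho<1$ and $g\ne0$. Let $\mathcal E$ be the complex Banach space with norm $\|g\|+\|T_\rho g\|_\infty$, and let $\mathcal E_0$ be the closure of $C_c^1$ in it. Note that
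$$\|T_\rho g\|_\infty=(\sin\omega)^{-1/2}\sup_{x\in\mathbb R}e^{-\rho x^2/2}|\mathcal Bg(x)|. \tag{4}$$

Let $\Omega=\{|s|<1,\ \operatorname{Re}s<\rho\}$. The map $s\mapsto\mathcal B^{-1}f_s$ is holomorphic from $\Omega$ to $\mathcal E$. For real $s\in\Omega$, Lemma A.1 gives $t<0$, so its value is a uniform limit of $C_c^1$ functions and lies in $\mathcal E_0$. By the identity theorem in $\mathcal E/\mathcal E_0$, its value lies in $\mathcal E_0$ for all $s\in\Omega$.

Write $f=\mathcal Bg$ as $f(z)=z\,a(z^2/2)$ with $a$ entire. The Fock growth bound and (4) give $I(a)\subset\overline\Omega$. For $0<\lambda<1$, put
$$f^\lambda(z)=f(\lambda z)\,e^{-(1-\lambda^2)z^2/4}.$$
The corresponding set for $f^\lambda$ is $\lambda^2I(a)-(1-\lambda^2)/2$. It is a compact subset of $\Omega$, because $\Omega$ is open and convex and contains $-1/2$. By Pólya's theorem, $f^\lambda$ is a contour integral of the functions $f_s$ with $s\in\Omega$. Thus $f^\lambda=\mathcal Bg^\lambda$ for some $g^\lambda\in\mathcal E_0$, and (4) gives $\|T_\rho g^\lambda\|_\infty\le b$.

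Next,
$$\|f^\lambda\|_{\mathcal F}^2\le\frac1\pi\int|f(\lambda z)|^2e^{-\lambda^2|z|^2}=\lambda^{-2}\|f\|_{\mathcal F}^2.$$
As $\lambda\uparrow1$, we have $f^\lambda\to f$ pointwise, hence weakly, and by this bound also in norm. So $g^\lambda\to g$ in $\mathcal H$. Finally, approximate $\lambda g^\lambda$ in $\mathcal E$ by $C_c^1$ functions and take real parts. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 4.1

All error terms in this proof are uniform over exchangeable laws.

**Step 1 (reduction to the mean correction).** The function $H$ is bounded. It is also Lipschitz on $\mathbb R\times[0,\infty)$, since $g$, $g'$ and $wg'(w)$ are bounded.

Compute $J^*$ in the same way as $J$, but include the test pair in all averages and keep the explicit factors of $n$ unchanged. This changes $\bar e$, $\widehat s^{\,2}$ and $D$ by $O(1/n)$, and hence $\widehat s$ by $O(n^{-1/2})$. Therefore $|J-J^*|=O(1)$.

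Let $J_0$ be the rank of $S_{n+1}$ among the first $n+1$ scores. Coverage is the event $J_0\le J$. Since $J^*$ is symmetric in the first $n+1$ pairs, $J_0$ is uniform and independent of $J^*$. The coverage is therefore $\mathbb EJ/(n+1)+O(1/n)$.

Exchangeability gives $\mathbb ED=0$ and $\mathbb ED^2=O(1/n)$. Since $\operatorname{dist}(\widehat u,[0,1])\le(\widehat u-p)^2/\min(p,1-p)$, truncating $J$ contributes $O(1/n)$. Thus
$$\sqrt n\{\mathbb P(S_{n+1}\le\widehat q_g)-p\}=-\mathbb EH(\sqrt n\,\bar e,\widehat s)+O(n^{-1/2}).$$
For $\rho=1$, the bound $|H|\le\sigma\|g\|_\infty$ finishes the proof.

**Step 2 (the case $\rho<1$).** Condition on the unordered $N$ pairs. The labeled residuals are then drawn without replacement from a population in $[-1,1]$, with mean $\mu$ and standard deviation $s$. We have $\mathbb E|\widehat s^{\,2}-s^2|=O(n^{-1/2})$, so replacing $\widehat s$ by $s$ in $H$ costs $O(n^{-1/4})$.

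If $s\le n^{-1/4}$, then $H(\cdot,s)=O(n^{-1/4})$. Otherwise we apply Höglund's bound with $m_3\le2s^2$. Since $g$ has bounded variation,
$$\mathbb E\,g(\sqrt n\,\bar e/s)=T_{n/N}\,g(\sqrt n\,\mu/s)+O(n^{-1/4}).$$
Since $g$ is Lipschitz, $T_{n/N}g\to T_\rho g$ uniformly. In both cases $|\mathbb EH|\le\sigma\|T_\rho g\|_\infty+o(1)$. ∎

### B.2 Proof of Lemma 4.3

Let $L_n(s)$ be the mean of $\ell(s\mid X)$ under $P_{n,t_n}$, and put $\Lambda_n=L_n\circ F_n^{-1}$. Then $L(\widehat C)=\Lambda_n(p+\Delta_n/\sqrt n)$ and $\Lambda_n'\in[C_0^{-2},C_0^2]$. Writing a variance as half the mean squared difference of two independent copies gives the first claim.

The derivatives $L_n'$ and $F_n'$ converge uniformly to continuous limits. Hence $\Lambda_n'(u_n)\to\gamma$ whenever $u_n\to p$. The mean value theorem gives the second claim with $l_n=\Lambda_n(p)$. ∎

### B.3 Proof of Theorem 4.4

**Part (a).** Fix $K$. If $\liminf_n\mathcal R_{n,K}$ is infinite there is nothing to prove, so pass to a subsequence attaining a finite lower limit. Work under $P$ and put $\Delta_n=\sqrt n\{F(\widehat q)-p\}$. Validity and Lemma 4.3 give $\sup_n\mathbb E\Delta_n^2<\infty$.

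**Step 1 (a joint limit).** For all $i\le N$, let $e_i=c(X_i)-\mathbb 1(S_i\le q_0)$ and $d_i=p-c(X_i)$. Define
$$W_n=\frac1{\sigma\sqrt n}\sum_{i\le n}e_i,\qquad \Theta_n=\frac{\sqrt n}{\sigma N}\sum_{i\le N}e_i,\qquad U_n=\frac{\sqrt n}{N}\sum_{i\le N}d_i.$$
Along a further subsequence, $(\Delta_n,W_n,\Theta_n,U_n)$ converges weakly to some $(\Delta,W,\Theta,U)$. Since $\mathbb E(e_i\mid X_i)=0$, the limits $W\sim N(0,1)$ and $U\sim N(0,\rho\tau^2)$ are independent.

Condition on all covariates, the labeled responses and the seed. Then $\Theta_n-(n/N)W_n$ is a sum of independent centered terms of size $O(n^{-1/2})$, whose total variance tends to $\rho(1-\rho)$ in probability. Hence
$$\Theta=\rho W+R,\qquad R\sim N(0,\rho(1-\rho))\ \text{ independent of }(\Delta,W,U). \tag{5}$$
For almost every $u$, define $g_u\in\mathcal H$ by
$$\mathbb E(\Delta\mid W=w,U=u)=u+\sigma\{w-g_u(w)\}.$$
Steps 2 and 3 show that $g_u\in\mathcal G_\rho(b)$. Both use the following estimates for a fixed threshold $q$:
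$$\mathbb E\{e_1\mathbb 1(S_1\le q)\}=-\sigma^2+O(|F(q)-p|),\qquad \mathbb E\{d_1\mathbb 1(S_1\le q)\}=-\tau^2+O(|F(q)-p|). \tag{6}$$

**Step 2 (the constraint when $\rho>0$).** Let $\psi\in C_c^2(\mathbb R^2)$ and $G=\psi(\Theta_n,U_n)$. The positive and negative parts of $G$ are multiples of densities of exchangeable laws. So (1) implies
$$|\mathbb E[G\{\mathbb 1(S_{n+1}\le\widehat q)-p\}]|\le\varepsilon_n\mathbb E|G|. \tag{7}$$
Expand $\psi$ at the point obtained by deleting the test terms from $(\Theta_n,U_n)$:
$$G=\psi+\frac{\sqrt n}{N}\Big(\frac{e_{n+1}}\sigma\,\partial_\theta\psi+d_{n+1}\,\partial_u\psi\Big)+O(1/n).$$
Integrate over the test pair and use (6). The expectation on the left of (7), multiplied by $\sqrt n$, converges to
$$\mathbb E(\psi\Delta)-\rho\sigma\,\mathbb E\partial_\theta\psi-\rho\tau^2\,\mathbb E\partial_u\psi=\mathbb E\{\psi\cdot(\Delta-\sigma\Theta-U)\}.$$
The equality is Gaussian integration by parts, since $\Theta\sim N(0,\rho)$ is independent of $U$. As $\psi$ is arbitrary,
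$$|\mathbb E(\Delta\mid\Theta,U)-\sigma\Theta-U|\le\beta\quad\text{almost surely}.$$
By (5), $\mathbb E(\Delta\mid W,U,\Theta)=\mathbb E(\Delta\mid W,U)$, and $W$ given $(\Theta,U)$ is $N(\Theta,1-\rho)$. The last display therefore reads $\sigma|T_\rho g_U(\Theta)|\le\beta$. Since $\Theta$ has a positive density, $g_u\in\mathcal G_\rho(b)$ for almost every $u$.

**Step 3 (the constraint when $\rho=0$).** Here $U=0$. For $\theta\in\mathbb R$, apply (1) to i.i.d. pairs with density $1+\theta e_1/(\sigma\sqrt n)$ relative to $P$. The covariate law is unchanged. The likelihood ratio of the observed data is therefore $\exp\{\theta W_n-\theta^2/2+o_P(1)\}$, and it has bounded fourth moments.

By (6), the calibration-conditional coverage under this law is
$$p+n^{-1/2}\{\Delta_n-\sigma\theta+O(|\Delta_n|/\sqrt n)\}.$$
Uniform integrability gives $|\mathbb E(\Delta e^{\theta W-\theta^2/2})-\sigma\theta|\le\beta$. This says that $|T_0g_0(\theta)|\le b$.

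**Step 4 (the variance).** Put $a(u)=\sigma\mathbb Eg_u(W)=\sigma\mathbb E\,T_\rho g_u(\sqrt\rho\,W)$. We have shown that
$$\operatorname{Var}(\Delta\mid U)\ge\sigma^2V_\rho(b),\qquad \mathbb E(\Delta\mid U)=U-a(U),\qquad |a|\le\beta. \tag{8}$$
Variance is lower semicontinuous under weak convergence. If $\rho\tau^2=0$, Lemma 4.3 with $t=0$ now proves the claim.

Otherwise fix $|t|\le K$. The likelihood ratio of $P_{n,t}^N$ to $P^N$ is $\exp\{tU_n/\rho-t^2\tau^2/(2\rho)+o_P(1)\}$. By Le Cam's third lemma, the limit of $(\Delta_n,U_n)$ under $P_{n,t}$ has $U\sim N(t\tau^2,\rho\tau^2)$ and the same conditional law of $\Delta$ given $U$. By (6), the coverage fluctuation under $P_{n,t}$ is $\Delta_n-t\tau^2+o_P(1)$. Lemma 4.3 and (8) yield
$$\lim_n\mathcal R_{n,K}\ge\gamma^2\big[\sigma^2V_\rho(b)+\operatorname{Var}_t\{U-a(U)\}\big].$$
Let $A(\mu)=\mathbb E\,a(\mu+\sqrt\rho\,\tau W)$. Cauchy–Schwarz, applied to the covariance with $U$, gives
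$$\operatorname{Var}_t\{U-a(U)\}\ge\rho\tau^2\{1-A'(t\tau^2)\}^2.$$
Since $|A|\le\beta$, the mean value theorem provides $|t|\le K$ with $|A'(t\tau^2)|\le\beta/(K\tau^2)$. Letting $K\to\infty$ proves (a).

**Part (b).** By Lemma A.2, choose $g\in C_c^1$ with $\|T_\rho g\|_\infty<b$ and $\operatorname{Var}\{W-g(W)\}$ arbitrarily close to $V_\rho(b)$. Theorem 4.1 gives $\varepsilon_n$-validity for all large $n$.

Work under $P_{n,t_n}$ for any $|t_n|\le K$, in the notation of Lemma 4.3. Let $\mathbb G_n$ be the empirical process of the uniform variables $F_n(S_i)$, $i\le n$. For any random index $J$,
$$\sqrt n\{F_n(S_{(J)})-p\}=\sqrt n(J/n-p)-\mathbb G_n\{F_n(S_{(J)})\}. \tag{9}$$
For RCCP, the Dvoretzky–Kiefer–Wolfowitz inequality and $\mathbb ED^4=O(n^{-2})$ show that $\Delta_n$ has bounded fourth moments.

Put $p_n=F_n(q_0)$, so that $p_n\to p$. By asymptotic equicontinuity, the empirical process in (9) equals $\mathbb G_n(p_n)+o_P(1)$. Also $\mathbb G_n(p_n)=\sqrt n(\bar c_n-\bar e-p_n)$. Hence
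$$\Delta_n=\sqrt n\,\bar e-H(\sqrt n\,\bar e,\widehat s)+\sqrt n(p_n-\bar c_{n+m})+o_P(1).$$
Since $\widehat s\to\sigma$ in probability, the Lindeberg theorem gives $\Delta_n\Rightarrow\sigma\{W-g(W)\}+U$, with $U\sim N(0,\rho\tau^2)$ independent of $W$. By Lemma 4.3 and the fourth-moment bound,
$$n\operatorname{Var}L(\widehat C)\to\gamma^2\big[\rho\tau^2+\sigma^2\operatorname{Var}\{W-g(W)\}\big].$$
The sequence $t_n$ was arbitrary, so (b) follows.

**Part (c).** The proof of (a) applies to band rules. Add $U_n'=n^{-1/2}\sum_{i\le n}d_i$ to the vector in Step 1. In the limit, $W$ is independent of $(U,U')$.

Under $P$ we have $-\mathbb G_n(p)=\sigma W_n+U_n'$. Applying (9) to the two ends of the band gives $|\Delta-U'-\sigma W|\le\beta$. Thus $\operatorname{Var}(\Delta\mid U,U')\ge\sigma^2V_1(b)$. So (8) holds with $V_1$ in place of $V_\rho$, and Step 4 concludes. ∎

### B.4 Proof of Theorem 4.5

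**Part (a).** Let $\rho'<\rho$. Since
$$T_{\rho'}g(\theta)=\mathbb E\,T_\rho g(\theta+\sqrt{\rho-\rho'}\,W), \tag{10}$$
we have $\mathcal G_\rho(b)\subset\mathcal G_{\rho'}(b)$ and $V_{\rho'}(b)\le V_\rho(b)$. Suppose equality holds. Then the odd projection $g$ of $\mathrm{id}$ onto $\mathcal G_\rho(b)$ is also its projection onto $\mathcal G_{\rho'}(b)$.

Put $k=\mathrm{id}-g\ne0$ and $M=\langle k,g\rangle$. The projection inequality gives $|\langle k,h\rangle|\le(M/b)\|T_{\rho'}h\|_\infty$ for all $h\in C_c^1$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ with total variation $\|\mu\|\le M/b$ such that
$$\langle k,h\rangle=\int T_{\rho'}h\,d\mu\qquad(h\in C_c^1).$$
This measure is nonzero because $k\ne0$. Lemma A.2 and dominated convergence extend the identity to $h=g$.

But $T_\rho g$ is odd and bounded by $b$, so (10) gives $|T_{\rho'}g|<b$ everywhere. Hence $M<b\|\mu\|\le M$, a contradiction.

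**Part (b).** By scaling,
$$\frac{1-V_\rho(b)}{b}=\sup_{g\in\mathcal G_\rho(1)}\big[2\langle\mathrm{id},g\rangle-b\operatorname{Var}g(W)\big].$$
As $b\downarrow0$, this increases to $2\sup_g\langle\mathrm{id},g\rangle$.

For $\rho>0$, take $\Theta\sim N(0,\rho)$ and $W\mid\Theta\sim N(\Theta,1-\rho)$. Then $\mathbb E(\Theta\mid W)=\rho W$, so
$$\rho\langle\mathrm{id},g\rangle=\mathbb E\{\Theta\,T_\rho g(\Theta)\}\le\mathbb E|\Theta|=\sqrt{2\rho/\pi}.$$
Every trigonometric polynomial is the image of another under $T_\rho$. Fejér sums of square waves with long periods are bounded by one and approximate the sign function. The bound is therefore sharp. The case $\rho=0$ follows by monotonicity.

**Part (c).** For $\rho=1$, use $V_1(b)=\mathbb E(|W|-b)_+^2$. Now let $\rho=\cos\omega<1$, so that $\kappa(\rho)=\omega/(2\sin\omega)$. Constants may depend on $\omega$.

**Step 1 (lower bound).** Let $g$ be the optimal odd correction. Put
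$$f=(\sin\omega)^{-3/2}\mathcal B(\mathrm{id}-g),\qquad B=b/\sin\omega,\qquad V=\|f\|_{\mathcal F}^2=V_\rho(b)/\sin^3\omega.$$
Then $|e^{-\rho x^2/2}f(x)-x|\le B$ for real $x$. The function $a(v)=f(\sqrt v)^2$ is entire and satisfies $|a(v)|\le Ve^{|v|}$. For $v\ge0$,
$$(\sqrt v-B)_+^2\le e^{-\rho v}a(v)\le(\sqrt v+B)^2.$$
Its Borel transform $\widetilde a$ is therefore holomorphic on $\operatorname{Re}s>\rho$.

Put $\eta=B^{-2}$ and $x=B^{-1/2}$, and consider the circular segment $\{|s|<1+\eta,\ \operatorname{Re}s>\rho+\eta\}$. For large $B$ it contains $s_0=\rho+\eta+x$, and we have three estimates.

- On the arc, integrating along the ray $sv>0$ gives $|\widetilde a|\le V/\eta=VB^2$.
- On the chord, integrating along $v>0$ gives $|\widetilde a|\le2\eta^{-2}+2B^2\eta^{-1}=4B^4$.
- At $s_0$, retaining only $v\ge(B+1)^2$ gives $\widetilde a(s_0)\ge e^{-(x+\eta)(B+1)^2}$.

The arc has half-angle $\omega_\eta=\omega+O(\eta)$, and the chord has half-length $y_\eta=\sin\omega+O(\eta)$. The angle that the chord subtends at $s$ is harmonic in $s$. It equals $\pi$ on the chord and $\pi-\omega_\eta$ on the arc. So the harmonic measure of the arc at $s_0$ is
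$$h=\frac{2\arctan(x/y_\eta)}{\omega_\eta}=\frac{2x}{\omega\sin\omega}\{1+O(B^{-1})\}.$$
The maximum principle for $\log|\widetilde a|$ gives
$$-(x+\eta)(B+1)^2\le h\log(VB^2)+(1-h)\log(4B^4).$$
Dividing by $h$, we obtain
$$\log V\ge-\tfrac12B^2\omega\sin\omega-O(B)=-\kappa(\rho)b^2-O(b).$$

**Step 2 (a construction with small variance).** Let $A$ be large. Let $Z$ be the sum of an $N(0,2)$ variable and four uniform variables on $[-\sqrt A,\sqrt A]$, all independent. Then $\mathbb EZ^2=O(A)$, and
$$k(\zeta)=\mathbb Ee^{-\zeta Z}=e^{\zeta^2}\Big(\frac{\sinh(\sqrt A\,\zeta)}{\sqrt A\,\zeta}\Big)^4,\qquad |k(x+iy)|\le e^{x^2-y^2+4\sqrt A|x|}.$$
For $0<x<\omega/2$, define the real function
$$G(v)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=x}e^{v\tan\zeta-A\zeta}\,k(\zeta)\,\frac{d\zeta}\zeta.$$
The tangent is bounded on $|\operatorname{Re}\zeta|\le\pi/4$, so $G$ does not depend on $x$ and the contour shifts below are justified.

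We seek $\delta\in\mathcal H$ with $T_\rho\delta(\theta)=\theta\,G(\theta^2/(2\sin\omega))$. Equivalently,
$$\mathcal B\delta=\frac{(\sin\omega)^{3/2}}{2\pi i}\int_{\operatorname{Re}\zeta=x}f_{s(\zeta)}\,e^{-A\zeta}k(\zeta)\,\frac{d\zeta}\zeta,\qquad s(\zeta)=\frac{\cos(\omega-\zeta)}{\cos\zeta}.$$
From $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$, we get
$$1-|s(\zeta)|^2=\frac{\sin\omega\,\sin(\omega-2x)}{|\cos\zeta|^2}.$$
Take $x=\omega/2-1/A$. Lemma A.1 gives $\|f_{s(\zeta)}\|_{\mathcal F}\le CA^{3/4}e^{3|y|/2}$. The integral therefore converges in the closed range of $\mathcal B$. It defines a real $\delta$ with
$$\|\delta\|^2\le\exp\{-A\omega+O(\sqrt A)\}. \tag{11}$$

**Step 3 (its bias).** We claim that
$$\sup_{v\ge0}\sqrt v\,|1-G(v)|\le\sqrt A+O(1). \tag{12}$$
Replacing $\tan\zeta$ by $\zeta$ in the definition of $G$ gives $G_0(v)=\mathbb P(A+Z\le v)$, by Laplace inversion. The integrand of $G-G_0$ has no pole at zero, so we may integrate it along the imaginary axis. Since $|\tanh y-y|\le|y|^3/3$,
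$$|G(v)-G_0(v)|\le Cv\int y^2|k(iy)|\,dy\le C'vA^{-3/2}. \tag{13}$$

*Case 1: $v\le2A$.* Markov's and Jensen's inequalities give
$$\sqrt v\{1-G_0(v)\}\le\mathbb E\sqrt{(A+Z)_+}\le\sqrt{A+\mathbb E|Z|}=\sqrt A+O(1).$$
The error (13) contributes $O(1)$.

*Case 2: $2A<v\le A\log^3A$.* Chebyshev's inequality gives $1-G_0(v)=O(1/A)$. Together with (13), this gives $\sqrt v\,|1-G(v)|=O(\log^{9/2}A)$.

*Case 3: $v>A\log^3A$.* Move the contour to $\operatorname{Re}\zeta=-1/A$, crossing a pole with residue one. On the new line,
$$\operatorname{Re}\tan\zeta=-\frac{\sin(2/A)}{\cos(2/A)+\cosh2y}\le-\frac{e^{-2|y|}}{2A}.$$
Thus $|e^{v\tan\zeta}|\le2Ae^{2|y|}/v$, and
$$|1-G(v)|\le\frac{CA}v\int\frac{e^{2|y|-y^2}}{\sqrt{A^{-2}+y^2}}\,dy=O\Big(\frac{A\log A}v\Big).$$
Hence $\sqrt v\,|1-G(v)|=O(\sqrt{A/\log A})$, which completes the proof of (12).

By (12), $g=\mathrm{id}-\delta$ satisfies $\|T_\rho g\|_\infty\le\sqrt{2A\sin\omega}+C$. Choose $A=(b-C)^2/(2\sin\omega)$. Then $g\in\mathcal G_\rho(b)$, and (11) gives $\log V_\rho(b)\le-\kappa(\rho)b^2+O(b)$. ∎

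### B.5 Proof of Proposition 4.6

Let $Z\sim N(b+1,1-\rho)$. Since $\mathbb E\delta(Z)\ge1$, we have $M\ge1$, and Cauchy–Schwarz gives $\mathbb P\{\delta(Z)\ge1/2\}\ge1/(4M)$. For $t=\sqrt{2\log(16M)}$, we also have $\mathbb P(|Z-b-1|>t)\le1/(8M)$.

The set $\{w:\delta(w)\ge1/2,\ |w-b-1|\le t\}$ therefore has Lebesgue measure at least $\sqrt{2\pi(1-\rho)}/(8M)$. Integrating $\delta^2$ over this set against the standard normal density gives the bound, because $\mathbb E\delta(W)=0$. ∎

### B.6 Proof of Proposition 4.7

Put $a=\mathbb EF(\widehat q)$ and $q=F^{-1}(a)$. The rule $\widetilde q$ is $\varepsilon$-valid, because its coverage lies between $k_-/(n+1)$ and $k_+/(n+1)$.

Let $\xi_1<\dots<\xi_{n+1}$ be the ordered values of $F(S_i)$, including the test point. For any rule $q'$, let $\pi_j\in[0,1]$ be its coverage probability given the unordered sample and given that the test score has rank $j$. Since $F(S_{n+1})$ is uniform and independent of $q'$,
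$$\mathbb E\{F(q')-a\}^2=a^2+2\,\mathbb E[\{F(S_{n+1})-a\}\mathbb 1(S_{n+1}\le q')]=a^2+\frac2{n+1}\,\mathbb E\sum_j\pi_j(\xi_j-a).$$
If $q'$ is $\varepsilon$-valid, applying (1) to a uniform permutation of the sample gives $k_-\le\sum_j\pi_j\le k_+$.

Under this constraint, the sum is minimized by taking $\pi_j=1$ when $j\le k_-$, or when $j\le k_+$ and $\xi_j\le a$, and $\pi_j=0$ otherwise. These are exactly the coverage indicators of $\widetilde q$. Therefore
$$\operatorname{Var}F(\widetilde q)\le\mathbb E\{F(\widetilde q)-a\}^2\le\mathbb E\{F(\widehat q)-a\}^2=\operatorname{Var}F(\widehat q).\qquad∎$$
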